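# When can the influence adjustment be dropped? Sharp size bounds for composite kernelized Stein tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite goodness-of-fit test based on the kernelized Stein discrepancy can be calibrated by a naive wild bootstrap that treats the fitted parameter as known. Simulations suggest that this shortcut is merely conservative. We determine when that is guaranteed and how badly it can fail. For every model and every regular estimator, the worst asymptotic size over matrix-valued kernels is an explicit function of the estimator's relative efficiencies. The same value is the worst size over models when the estimator is score matching and the kernel is a fixed Gaussian. The naive test is valid for all scalar kernels and all levels if and only if the estimator is efficient. With a Gaussian kernel, no regular estimator calibrates it exactly at all levels. Minimum Stein discrepancy estimators and their ridge-weighted versions are safe with their own kernel. Finally, in a model of any dimension with a location or scale parameter, score matching is safe for all kernels only if the model is Gaussian.

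**Keywords:** Asymptotic efficiency, Goodness-of-fit test, Kernel method, Score matching, Wild bootstrap.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from an unknown density $q$ on $\mathbb R^d$. Given a model $\{p_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^k$ open, possibly known only up to normalizing constants, we wish to test
$$H_0:q\in\{p_\theta:\theta\in\Theta\}\qquad\text{versus}\qquad H_1:q\notin\{p_\theta:\theta\in\Theta\}.$$
The semiparametric kernelized Stein discrepancy (SKSD) test of Huang and Niu (2025) fits $\theta$ by an arbitrary asymptotically linear estimator and evaluates the kernelized Stein discrepancy (KSD) at the fit. They show that the null limit is governed by an influence-adjusted Stein feature, and they build this adjustment into a wild bootstrap.

### 1.1 A tempting shortcut and its pitfalls

**The naive wild bootstrap.** The adjustment requires the influence function of the estimator. One can avoid it by passing the fitted model to a KSD test designed for a point null. The resulting bootstrap ignores estimation, but this alone does not say whether it rejects too often or too rarely.

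**The evidence in its favour.** Huang and Niu run the naive bootstrap with maximum likelihood, minimum KSD and score matching. In each case the null rejection rate is below the nominal level or within simulation error of it. This agrees with the intuition that fitting pulls the model towards the data. If that intuition were reliable, a naive rejection could always be trusted, and the adjustment would serve only to recover power.

**The question.** Since the SKSD framework leaves the estimator free, we can ask which estimators make the shortcut safe, and how large its size can be for the others.

### 1.2 Our contributions

1. **A sharp size bound.** We compute the worst asymptotic size over kernels. It depends on the model and the estimator only through the relative efficiencies (Theorem 1).
2. **No choice of kernel protects the test.** For every kernel and every true density, score matching makes the naive test over-reject in some exponential family, even at 99% efficiency. A Gaussian kernel of any fixed bandwidth approaches the full bound (Theorem 2). Exact calibration is impossible for separating kernels (Theorem 3).
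3. **A characterization of safe estimators.** Validity for all scalar kernels and all levels is equivalent to efficiency (Theorem 4). We then treat the two standard estimators for intractable models, minimum KSD (Proposition 2) and score matching (Theorem 5).

### 1.3 Related work

**Composite kernel tests.** Key et al. (2025) use the naive wild bootstrap with a fitted KSD. Brück et al. (2025) show that its limit omits the estimation terms. They and Huang and Niu (2025) propose corrected bootstraps. Our aim is to determine the direction and the extent of the uncorrected error.

**Plug-in tests.** The variance reduction caused by efficient estimation is classical (Chernoff and Lehmann, 1954; Durbin, 1973; Pierce, 1982; Robins et al., 2000). The sufficiency of efficiency in Theorem 4 is an instance of it. Our contributions are the converse and the sharp bound for inefficient estimators. The mechanism behind Theorem 3 is that of the critical perturbations in Nazarov's (2009) work on Gaussian small-ball probabilities.

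**Efficiency of score matching.** Score matching equals maximum likelihood in the Gaussian family (Hyvärinen, 2005) and in its Jordan submodels (Forbes and Lauritzen, 2015). Koehler et al. (2023) bound its inefficiency through isoperimetry. Nagai and Yano (2026a,b) prove that it is efficient exactly when the Fisher and Wasserstein scores span the same space. They also refute a claim of Amari (2016, Theorem 13.5) with an efficient non-Gaussian family whose densities vanish at a point. Theorem 5 starts from their criterion and shows that, for positive densities, a location or scale parameter forces Gaussianity. The model need not be an exponential family.

### 1.4 Organization of the paper and notation

Section 2 sets up the naive test. Section 3 gives the size bounds, Section 4 identifies the safe estimators, and Section 5 discusses what remains open. All proofs are in the Appendix.

**Model.** The data come from $p=p_{\theta_0}$, and $\mathbb E$ is expectation under $p$. We write $s_\theta=\nabla_x\log p_\theta$ and $\ell_\theta=\nabla_\theta\log p_\theta$, and drop the subscript at $\theta_0$.

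**Spaces and laws.** The mean-zero subspace of $L^2(p)$ is $L^2_0$. For Hilbert-space elements, $a\otimes b$ is the operator $f\mapsto\langle b,f\rangle a$. The variables $Z_1,Z_2,\dots$ are independent standard normals, and $\mathbb Q_\tau(Y)$ is the $\tau$-quantile of $Y$.

## 2 The naive SKSD test framework

### 2.1 Preliminaries: kernels and Stein features

A *kernel* is the matrix-valued reproducing kernel $K$ of a separable Hilbert space $\mathcal G$ of $C^1$ vector fields satisfying
$$|g(x)|+|\operatorname{div}g(x)|\le C\|g\|_{\mathcal G}\qquad\text{for all }x\text{ and }g.$$
It is *scalar* if $\mathcal G=\mathcal H^d$ for a scalar reproducing kernel Hilbert space $\mathcal H$. Huang and Niu work mainly with scalar kernels, and Barp et al. (2019) use matrix-valued ones. When $d=1$ the two notions coincide.

The Stein operator is $\mathcal A_\theta g=\operatorname{div}g+s_\theta^\top g$. The Stein feature $\xi_\theta(x)\in\mathcal G$ is defined by $\langle g,\xi_\theta(x)\rangle=\mathcal A_\theta g(x)$. We exclude kernels for which $\mathcal A=\mathcal A_{\theta_0}$ vanishes on $\mathcal G$. The statistic and its naive replicate are
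$$T_n=\Big\|\frac1n\sum_{i=1}^n\xi_{\hat\theta_n}(X_i)\Big\|^2,\qquad \widetilde T_n=\Big\|\frac1n\sum_{i=1}^n(w_i-\bar w)\,\xi_{\hat\theta_n}(X_i)\Big\|^2,$$
with independent standard normal multipliers $w_i$. The *naive test* rejects when $T_n$ exceeds the conditional $(1-\alpha)$-quantile of $\widetilde T_n$.

### 2.2 Regular estimators and the asymptotic size

The following assumptions hold throughout.

**Assumption 1 (Model).** The map $(x,\theta)\mapsto\log p_\theta(x)$ is finite and $C^\infty$ on $\mathbb R^d\times\Theta$. We have $\mathbb E\ell=0$, and $F=\mathbb E[\ell\ell^\top]$ is finite and nonsingular. For some neighbourhood $U$ of $\theta_0$,
$$\mathbb E\Big[|s|^2+|\nabla_\theta s|^2+\sup_{\theta\in U}|\nabla_\theta^2s_\theta|\Big]<\infty .$$

**Assumption 2 (Regular asymptotically linear estimator).** We have $\sqrt n(\hat\theta_n-\theta_0)=n^{-1/2}\sum_iI(X_i)+o_p(1)$, where $\mathbb EI=0$, the matrix $V=\mathbb E[II^\top]$ is finite, and $\mathbb E[I\ell^\top]=\mathrm{Id}$.

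The *relative efficiencies* $0<e_1\le\dots\le e_k\le1$ are the eigenvalues of $(FV)^{-1}$. The estimator is *efficient* if they all equal one, that is, if $I=F^{-1}\ell$. On $L^2_0$ define
$$\Pi f=f-\sum_{j=1}^k\langle f,\ell_j\rangle I_j .$$

**Proposition 1 (Asymptotic size).** *The map $\mathcal A:\mathcal G\to L^2_0$ is Hilbert–Schmidt. Let $W_0$ and $W$ be the squared norms of centred Gaussian elements with covariances*
$$\Sigma_0=\mathcal A^*\mathcal A,\qquad \Sigma=\mathcal A^*\Pi^*\Pi\mathcal A .$$
*Then the rejection probability of the naive test converges to*
$$\mathrm{size}_\alpha=\mathbb P\big(W>\mathbb Q_{1-\alpha}(W_0)\big).$$

Here $\Sigma$ is the covariance of the influence-adjusted feature. For scalar kernels, the two limits are those of Huang and Niu (2025, Theorem 2) and Brück et al. (2025, Appendix B). Appendix A gives the short proof in our setting.

We call a kernel *separating* if $\mathcal A\mathcal G$ is dense in $L^2_0$. Gaussian kernels are separating by Lemma 1.

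## 3 Sharp size bounds

### 3.1 The worst case over kernels

Define
$$\beta_\alpha(e)=\mathbb P\left(\sum_{j=1}^k\frac{1-e_j}{e_j}Z_j^2>\mathbb Q_{1-\alpha}\Big(\sum_{j=1}^k(1-e_j)Z_j^2\Big)\right),$$
with $\beta_\alpha(e)=\alpha$ when all $e_j=1$. In every other case $\beta_\alpha(e)>\alpha$.

**Theorem 1 (Exact worst-case size).** *Fix the model, the estimator and $\alpha\in(0,1)$. Then*
$$\sup_K\mathrm{size}_\alpha=\beta_\alpha(e),\qquad\inf_K\mathrm{size}_\alpha=0 .$$
*Both values are unchanged if only separating kernels are allowed.*

The proof is in Appendix B.1. Estimation removes the noise in $k$ directions of $L^2_0$ and multiplies its variance by $1/e_j$ in up to $k$ others. The naive test is then a level-$\alpha$ test that may detect this inflation, and $\beta_\alpha(e)$ is the Neyman–Pearson power against it.

**Remark 1 (Magnitude).** If all efficiencies equal $e<1$, then $\beta_\alpha=\mathbb P(\chi^2_k>e\,\mathbb Q_{1-\alpha}(\chi^2_k))$. At $\alpha=0.05$ this gives the following values.

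| | $e=0.9$ | $e=0.8$ | $e=0.5$ |
|---|---|---|---|
| $k=1$ | 0.06 | 0.08 | 0.17 |
| $k=8$ | 0.08 | 0.13 | 0.46 |
| $k=100$ | 0.20 | 0.50 | 1.00 |

**Remark 2 (A repair without influence functions).** Running the naive test at the level $\alpha'$ with $\beta_{\alpha'}(e)=\alpha$ gives size at most $\alpha$ for every kernel, and no larger $\alpha'$ does so. This correction needs only $V$ and $F$. The latter is the covariance of the parameter gradient of the unnormalized log-density.

**Remark 3 (Other statistics).** The upper bound uses only the symmetry and convexity of the limiting acceptance region. It therefore also covers the Kolmogorov–Smirnov, Cramér–von Mises and maximum mean discrepancy statistics, whenever their usual Gaussian limits hold.

### 3.2 The worst case over models for a fixed kernel

The extremal kernels in Theorem 1 are tailored to the estimator, so one might hope that standard kernels are safe. They are not. Write $L_\theta f=\Delta f+s_\theta^\top\nabla f$. The score-matching estimator solves $\sum_iL_\theta\ell_\theta(X_i)=0$, and its influence function is
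$$I=-M^{-1}L\ell,\qquad M_{ij}=\mathbb E[\nabla\ell_i^\top\nabla\ell_j].\tag{1}$$

**Theorem 2 (No kernel is safe).** *Fix a kernel, $\alpha\in(0,1)$, and numbers $0<e_1\le\dots\le e_k<1$.*

*(a) Let $p$ be any smooth positive density with $\mathbb E|s|^2<\infty$ and $\Sigma_0\neq0$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_0$. There is a sequence of exponential families $p_\theta\propto p\,e^{\theta^\top t}$, with $t\in C_c^\infty(\mathbb R^d;\mathbb R^k)$, along which the efficiencies of score matching at $\theta_0=0$ converge to $e_1,\dots,e_k$ and*
$$\mathrm{size}_\alpha\to\mathbb P\Big(\sum_{j\le k}\frac{\lambda_j}{e_j}Z_j^2+\sum_{j>k}\lambda_jZ_j^2>\mathbb Q_{1-\alpha}(W_0)\Big)>\alpha .\tag{2}$$

*(b) Suppose the kernel is scalar, of the form $\kappa(x-y)$ with $\kappa\in C^2$ nonzero and vanishing at infinity. Then the supremum of the limit in (2) over $p$ equals $\beta_\alpha(e)$.*

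The proof is in Appendix B.2. Part (b) covers Gaussian and inverse multiquadric kernels with any fixed bandwidth, in every dimension. Over-rejection also occurs in a model where the naive test has been observed to be conservative.

**Example 1 (A kernel exponential family).** Huang and Niu (2025, Appendix A.1) fit
$$p_\theta(x)\propto\exp\{-x^2/18+(\theta_1+\theta_2x)e^{-x^2/2}\}$$
by score matching and test with a Gaussian kernel. At $\theta=(10,0)$ they find that the naive test rarely rejects. At $\theta=(0,0)$, however, $\mathrm{size}_{0.05}$ converges to approximately $0.065$ as the bandwidth grows. See Appendix B.3.

### 3.3 Can the naive test be exact?

Since the error takes both signs, one might try to choose the estimator so that it vanishes.

**Theorem 3 (Exact calibration is impossible).** *For every separating kernel and every regular estimator,*
$$\limsup_{\alpha\to1}\frac{1-\mathrm{size}_\alpha}{1-\alpha}=\infty .$$
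*In particular, $W$ and $W_0$ never have the same law.*

The proof is in Appendix B.4. Naive $p$-values thus always have excess mass near one, even when the test over-rejects at the 5% level. Such an excess in a simulation is no evidence of validity.

## 4 Which estimators make the naive bootstrap valid?

### 4.1 Validity for every scalar kernel

For $d\ge2$, a scalar kernel cannot isolate a single vector field, because its unit ball contains $Og$ along with $g$ for every orthogonal matrix $O$. The converse below therefore needs a different construction from Theorem 1.

**Theorem 4 (Validity is equivalent to efficiency).** *We have $\mathrm{size}_\alpha\le\alpha$ for every scalar kernel and every $\alpha$ if and only if the estimator is efficient. Otherwise there are a separating scalar kernel and $\rho<1$ such that $\mathrm{size}_\alpha=\alpha^{\rho+o(1)}$ as $\alpha\to0$.*

The proof is in Appendix C.1. To apply the theorem, put $\mathcal T_\theta=\operatorname{span}(1,\ell_{\theta,1},\dots,\ell_{\theta,k})$.

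**Definition 1.** The model has

- a *location parameter* if, for every $\theta$, each coordinate of $s_\theta$ is a linear combination of the coordinates of $\ell_\theta$;
- a *scale parameter* if the same holds for $d+x^\top s_\theta(x)$;
- a *natural parameter with statistic $t$* if $t\in\mathcal T_\theta$ for every $\theta$.

These are the infinitesimal forms of closure under translations, dilations and exponential tilting by $t$. The remaining parameters may enter in any smooth way.

### 4.2 Minimum-KSD estimation

Let $J:\mathbb R^k\to\mathcal G$ be the map $Ja=\mathcal A^*(a^\top\ell)$, and suppose it is injective. For $\gamma\ge0$, put $\Omega=(1+\gamma\Sigma_0)^{-1}$ and consider the influence function
$$I=(J^*\Omega J)^{-1}J^*\Omega\,\xi .\tag{3}$$
The case $\gamma=0$ is minimum KSD (Barp et al., 2019). Positive $\gamma$ corresponds to a ridge-weighted criterion in the spirit of Carrasco and Florens (2000).

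**Proposition 2 (Safety with a matched kernel).** *Suppose the estimator has influence function (3).*

*(a) If the test uses the same kernel, then $\lambda_j(\Sigma)\le\lambda_j(\Sigma_0)$ for all $j$. Hence $\mathrm{size}_\alpha\le\alpha$ for every $\alpha$.*

*(b) If the model has a location parameter and the fields in $\mathcal G$ vanish at infinity, then the estimator is inefficient. Hence the naive test is invalid for some other scalar kernel.*

The proof is in Appendix C.2. For $\gamma=0$, validity is elementary, since minimizing the statistic can only decrease it. Part (a) extends it to the whole ridge path.

### 4.3 Score matching

**Theorem 5 (Rigidity).** *Suppose Assumptions 1 and 2 hold at every $\theta\in\Theta$ with the influence function (1). Suppose that at every $\theta$ the naive test is valid for all scalar kernels and all levels, or equivalently that score matching is efficient.*

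*(a) If the model has a location parameter or a scale parameter, then every $p_\theta$ is Gaussian.*

*(b) The statistic of any natural parameter is a polynomial of degree at most two.*

The proof is in Appendix C.3.

**Remark 4 (Failure is generic).** The proof shows that the set of $\theta$ at which score matching is efficient is closed, and the theorem applies to every open subset of $\Theta$. This set is therefore nowhere dense as soon as the model has one natural parameter with a non-quadratic statistic. That covers the kernel exponential family and the conditional Gaussian model of Huang and Niu.

**Remark 5 (Positivity is needed).** Nagai and Yano (2026a) show that score matching is efficient in the scale family $p_\theta(x)\propto x^2e^{-\theta x^2}$.

## 5 Discussion and extensions

The conservative behaviour seen in simulations has a different status for each of the three estimators. With maximum likelihood it holds for every kernel. With minimum KSD it is guaranteed when fitting and testing share a kernel. With score matching it depends on the model and the true parameter, and the size can be arbitrarily close to one. In that case the influence adjustment is needed for validity as well as for power.

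**Scalar kernels at a fixed level.** For a fixed model in dimension $d\ge2$, we have not determined the worst size over scalar kernels at a given $\alpha$. Theorem 1 bounds it, and Theorem 2 shows that no smaller bound depending continuously on the efficiencies holds for all models.

**Other models.** Theorem 5 does not classify models that lack all three types of parameter in Definition 1. All our sizes are limits in $n$ with the model and the kernel held fixed.

## Appendix A Proofs of results in Section 2

### A.1 Proof of Proposition 1

If a $C^1$ field and its divergence are both Lebesgue integrable, a cutoff argument shows that the divergence integrates to zero. Applied to $pg$ and $\ell_jpg$, this gives
$$\mathbb E[\mathcal Ag]=0,\qquad\langle\mathcal Ag,\ell_j\rangle=-\mathbb E[g^\top\nabla\ell_j]\qquad(g\in\mathcal G).\tag{4}$$
Since $\|\xi\|\le C(1+|s|)$, the map $\mathcal A$ is Hilbert–Schmidt, with $\mathcal A^*f=\mathbb E[f\xi]$.

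For each $g$ we have $\langle g,\xi_\theta(x)-\xi(x)\rangle=g(x)^\top(s_\theta-s)(x)$. Taylor's theorem, the law of large numbers and (4) therefore give
$$\frac1{\sqrt n}\sum_i\xi_{\hat\theta_n}(X_i)=\frac1{\sqrt n}\sum_i\Psi(X_i)+o_p(1),\qquad\Psi=\xi-\sum_jI_j\,\mathcal A^*\ell_j .\tag{5}$$
As $\langle g,\Psi\rangle=\Pi\mathcal Ag$, the Hilbert-space central limit theorem yields $nT_n\Rightarrow W$.

Let $\mathbb P_n$ be the empirical average and $\delta=|\hat\theta_n-\theta_0|$. With probability tending to one,
$$\mathbb P_n\|\xi_{\hat\theta_n}-\xi\|^2\le C\delta^2\,\mathbb P_n|\nabla_\theta s|^2+Cn\delta^4\big(\mathbb P_n\sup\nolimits_U|\nabla_\theta^2s_\theta|\big)^2=o_p(1).$$
Hence the centred empirical covariance of the fitted features converges in probability to $\Sigma_0$ in trace norm. Given the data, $n\widetilde T_n$ is the squared norm of a centred Gaussian element with this covariance.

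Trace-norm convergence implies $\ell^1$ convergence of the ordered eigenvalues, and thus convergence in law of $\sum_j\lambda_jZ_j^2$. The distribution function of $W_0$ is continuous and strictly increasing on $[0,\infty)$, so the critical values converge to $\mathbb Q_{1-\alpha}(W_0)>0$. Since $W$ has no atom in $(0,\infty)$, the claim follows. ∎

### A.2 Auxiliary facts

Put $H=\mathcal A\mathcal A^*$. This is the integral operator of the Stein kernel, so it is additive in $K$. For $K(x,y)=\sum_mg_m(x)g_m(y)^\top$ it equals $\sum_m\mathcal Ag_m\otimes\mathcal Ag_m$.

The nonzero eigenvalues of $\Sigma_0$ and $\Sigma$ are those of $H$ and $\Pi H\Pi^*$, respectively. By the last paragraph of the preceding proof, the size is continuous under trace-norm convergence of either pair of operators, provided the first has a nonzero limit.

**Lemma 1.** *The set $\{\mathcal Ag:g\in C_c^\infty(\mathbb R^d;\mathbb R^d)\}$ is dense in $L^2_0$, and Gaussian kernels are separating.*

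*Proof.* If $f\in L^2_0$ is orthogonal to this set, then $\int f\operatorname{div}(pg)=0$ for all such $g$. The fields $pg$ range over all of $C_c^\infty$, so $f$ is constant and hence zero.

For a Gaussian kernel $\kappa(x-y)$ we have $\mathcal A^*f=\kappa*\{fps-\nabla(fp)\}$, where $fp$ and $fps$ are integrable. The Fourier transform of $\kappa$ has no zeros. Thus $\mathcal A^*f=0$ implies $p\nabla f=0$ in distributions, and again $f=0$. ∎

Adding a small multiple of a Gaussian kernel therefore makes any kernel separating, while changing $H$ arbitrarily little in trace norm. We need not verify separation in the constructions below.

## Appendix B Proofs of results in Section 3

### B.1 Proof of Theorem 1

**Step 1: Canonical form.** A linear change of parameter leaves $\Pi$ and the efficiencies unchanged. We may thus assume $F=\mathrm{Id}$ and $V=\operatorname{diag}(1/e_j)$.

The functions $u_j=\sqrt{e_j}\,I_j$ are orthonormal, and $\langle\ell_i,u_j\rangle=\sqrt{e_j}\,\delta_{ij}$. Hence the functions $\ell_j-\sqrt{e_j}\,u_j$ are orthogonal to each other and to every $u_i$, with squared norms $1-e_j$. For $j$ in $S=\{j:e_j<1\}$, normalize them to unit vectors $v_j$, and put $\tau_j=(1/e_j-1)^{1/2}$. Then
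$$\Pi f=f-\sum_j\langle f,u_j\rangle u_j-\sum_{j\in S}\tau_j\langle f,v_j\rangle u_j ,$$
and consequently
$$\Pi^*\Pi=1-\sum_ju_j\otimes u_j+\sum_{j\in S}\tau_j^2\,v_j\otimes v_j .\tag{6}$$

**Step 2: Upper bound.** Let $b_j=\mathcal A^*v_j$ and $c=\mathbb Q_{1-\alpha}(W_0)$. By Bessel's inequality, $\Sigma_0-\sum_{j\in S}b_j\otimes b_j$ is positive semidefinite. Let $G$ be centred Gaussian with this covariance, and define
$$\varphi(z)=\mathbb P\Big(\Big\|G+\sum_{j\in S}z_jb_j\Big\|^2>c\Big),\qquad z\in\mathbb R^S .$$
Under $z\sim N(0,\mathrm{Id})$ the vector inside the norm has covariance $\Sigma_0$. Thus $\varphi$ is a randomized test of this law with level $\alpha$.

Under $z\sim N(0,\operatorname{diag}(1/e_j))$ the covariance is $\Sigma_0+\sum_{j\in S}\tau_j^2b_j\otimes b_j$, which dominates $\Sigma$ by (6). Anderson's (1955) inequality says that enlarging the covariance of a centred Gaussian cannot increase the probability of a symmetric convex set. Therefore $\mathrm{size}_\alpha$ is at most the power of $\varphi$ against this second law.

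The likelihood ratio of the two laws is increasing in $\sum_{j\in S}(1-e_j)z_j^2$. By the Neyman–Pearson lemma, the power is at most $\beta_\alpha(e)$. If $S$ is empty, Anderson's inequality alone gives the bound $\alpha$.

**Step 3: Sharpness.** Suppose $S$ is nonempty. By Lemma 1, choose $g_j\in C_c^\infty$ with $\mathcal Ag_j\to\sqrt{1-e_j}\,v_j$, and take $K(x,y)=\sum_{j\in S}g_j(x)g_j(y)^\top$. Then $H\to\sum_{j\in S}(1-e_j)\,v_j\otimes v_j$.

The vectors $\Pi v_j=v_j-\tau_ju_j$ are orthogonal with squared norms $1/e_j$. So the eigenvalues of $\Pi H\Pi^*$ tend to $(1-e_j)/e_j$, and the size tends to $\beta_\alpha(e)$.

If $S$ is empty, use a single field with $\mathcal Ag$ tending to a unit vector orthogonal to $\ell$. The size then tends to $\alpha$. For the infimum, use a single field with $\mathcal Ag\to u_1$, and note that $\Pi u_1=0$. ∎

### B.2 Proof of Theorem 2

**Part (a).** Let $v_1,\dots,v_k$ be orthonormal in $L^2_0$ with $Hv_j=\lambda_jv_j$. Choose $h_j\in C_c^\infty$ with $\|h_j-v_j\|\le\delta$. Choose $\chi_j\in C_c^\infty$ with disjoint supports and $\mathbb E\chi_j^2=2$. Set
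$$\eta_j(x)=\chi_j(x)\sin(\omega x_1),\qquad t_j=\sqrt{e_j}\,\eta_j+\sqrt{1-e_j}\,h_j .$$
As $\omega\to\infty$, the Riemann–Lebesgue lemma gives $\eta_j\to0$ weakly in $L^2(p)$ and $\langle\eta_i,\eta_j\rangle\to\delta_{ij}$. Differentiation gives
$$M=\omega^2\{\operatorname{diag}(e_j)+o(1)\},\qquad Lt_j=-\omega^2\sqrt{e_j}\,\eta_j+O(\omega),$$
the latter uniformly in $x$.

Here $\ell=t-\mathbb Et$, and the score-matching estimator is $-\widehat M^{-1}\mathbb P_nLt$, where $\widehat M$ is the empirical version of $M$. For each large $\omega$, Assumptions 1 and 2 hold with (1), because $t$ has compact support and $\mathbb E[(Lt)\ell^\top]=-M$. It follows that $I_j=\eta_j/\sqrt{e_j}+o(1)$ in $L^2(p)$.

Let $\omega\to\infty$ and then $\delta\to0$. We obtain $V\to\operatorname{diag}(1/e_j)$ and $F\to\mathrm{Id}$, so the efficiencies converge as claimed. The map $f\mapsto\mathbb E[f\xi]$ is compact, so $\mathcal A^*I_j\to0$ and $\mathcal A^*\ell_j\to\sqrt{1-e_j}\,\mathcal A^*v_j$. By (5),
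$$\Sigma=\Sigma_0-\sum_j\big(\mathcal A^*\ell_j\otimes\mathcal A^*I_j+\mathcal A^*I_j\otimes\mathcal A^*\ell_j\big)+\sum_{i,j}V_{ij}\,\mathcal A^*\ell_i\otimes\mathcal A^*\ell_j .$$
This converges in trace norm to $\Sigma_0+\sum_j(1/e_j-1)\,\mathcal A^*v_j\otimes\mathcal A^*v_j$. The eigenvalues of the limit are $\lambda_j/e_j$ for $j\le k$ and $\lambda_j$ for $j>k$. A diagonal sequence gives the convergence in (2). The inequality there is strict because $\lambda_1/e_1>\lambda_1>0$.

**Part (b).** The limit in (2) is at most $\beta_\alpha(e)$, by Theorem 1 and the continuity of $\beta_\alpha$ on $(0,1)^k$. For the reverse inequality it suffices to find densities for which a multiple of $(\lambda_j)$ converges in $\ell^1$ to $(1-e_1,\dots,1-e_k,0,\dots)$.

Normalize $\kappa(0)=1$. Let $\mathbf u$ be the first coordinate vector, and let $N$ be uniform on $\{1,\dots,k\}$ and independent of the $Z_j$. Take $p$ to be the density of
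$$X=RN\mathbf u+\Big(\frac{\varepsilon Z_1}{\sqrt{1-e_N}},\sqrt\varepsilon Z_2,\dots,\sqrt\varepsilon Z_d\Big).$$
If $s^{(j)}$ is the score of the $j$th mixture component, then $s(X)=\mathbb E[s^{(N)}(X)\mid X]$.

Fix $R$, $N$ and the $Z_j$, and let $\varepsilon\to0$. The other components have conditional probability $O(e^{-c/\varepsilon^2})$ and scores of size $O(\varepsilon^{-2})$. Hence $\varepsilon s(X)\to-\sqrt{1-e_N}\,Z_1\mathbf u$ almost surely. Jensen's inequality gives $\limsup\mathbb E|\varepsilon s(X)|^2\le\mathbb E[1-e_N]$, so the convergence also holds in $L^2$.

It follows that $\varepsilon\xi(X)\to-\sqrt{1-e_N}\,Z_1\psi_N$ in $L^2$, where $\psi_j=\kappa(Rj\mathbf u-\cdot)\,\mathbf u$. Therefore
$$\varepsilon^2\Sigma_0\to\frac1k\sum_j(1-e_j)\,\psi_j\otimes\psi_j\qquad\text{in trace norm}.$$
Finally, $\langle\psi_i,\psi_j\rangle=\kappa(R(i-j)\mathbf u)\to\delta_{ij}$ as $R\to\infty$. ∎

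### B.3 Calculation for Example 1

Here $p=N(0,9)$. The Gaussian kernel with bandwidth $h$ equals $\sum_{m\ge0}g_m(x)g_m(y)$, where $g_m(x)=e^{-x^2/(2h^2)}(x/h)^m/\sqrt{m!}$. As $h\to\infty$ we have $\mathcal Ag_0\to s$, while $\operatorname{tr}H=\|s\|^2+h^{-2}$. Thus $H\to s\otimes s$ in trace norm, and the size tends to $\mathbb P(\varrho Z_1^2>\mathbb Q_{1-\alpha}(\chi^2_1))$ with $\varrho=\|\Pi s\|^2/\|s\|^2$.

The function $\ell_1'$ is odd, and $r=\ell_2'=(1-x^2)e^{-x^2/2}$ is even. So (1) and (4) give $\Pi s=\mathcal A(1-br)$ with $b=\mathbb Er/\mathbb Er^2$. For this $p$ we have $\|\mathcal Ag\|^2=\mathbb E[g'^2]+\mathbb E[g^2]/9$. Gaussian integration gives
$$\mathbb Er=10^{-3/2},\qquad\mathbb Er^2=262\cdot19^{-5/2},\qquad\mathbb Er'^2=12474\cdot19^{-7/2}.$$
Hence $\varrho=1-b\,\mathbb Er+9b^2\,\mathbb Er'^2\approx1.129$, and the limiting size at $\alpha=0.05$ is approximately $0.065$.

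### B.4 Proof of Theorem 3

By (6), $D=\Pi^*\Pi-1$ has finite rank and $(1+D)u_1=0$. For $z>0$, the Laplace transform of a Gaussian quadratic form and the multiplicativity of Fredholm determinants give
$$\left(\frac{\mathbb Ee^{-zW_0/2}}{\mathbb Ee^{-zW/2}}\right)^2=\frac{\det\{1+zH(1+D)\}}{\det(1+zH)}=\det\{1+(1+zH)^{-1}zH\,D\}.$$
The kernel is separating, so $H$ is injective and $(1+zH)^{-1}zH\to1$ strongly as $z\to\infty$. Its product with the finite-rank operator $D$ therefore converges to $D$ in trace norm. The right side tends to $\det(1+D)=0$.

Suppose $(1-\mathrm{size}_\alpha)/(1-\alpha)$ were bounded near $\alpha=1$. It would then be bounded on $(0,1)$, say by $C$. This means $\mathbb P(W\le c)\le C\,\mathbb P(W_0\le c)$ for all $c>0$. Integrating against $(z/2)e^{-zc/2}\,dc$ gives $\mathbb Ee^{-zW/2}\le C\,\mathbb Ee^{-zW_0/2}$ for every $z$, a contradiction. ∎

## Appendix C Proofs of results in Section 4

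### C.1 Proof of Theorem 4

Sufficiency follows from Theorem 1. Suppose the estimator is inefficient. By (6) and Lemma 1, some field $g_0\in C_c^\infty$ satisfies $\|\Pi\mathcal Ag_0\|>\|\mathcal Ag_0\|$. We add rapid oscillations to $g_0$ so that it becomes the leading direction of a scalar kernel.

**Step 1: A quadratic form on matrices.** Let $a_1,\dots,a_{2d}$ list the standard basis of $\mathbb R^d$ and a second orthonormal basis containing $(1,\dots,1)/\sqrt d$. For $d\times d$ matrices $B$, put $Q(B)=\sum_i(a_i^\top Ba_i)^2$.

Then $Q(B)\le2\|B\|_F^2$, with equality exactly when $B$ is diagonal in both bases. A diagonal matrix with eigenvector $(1,\dots,1)$ is a multiple of the identity. So on the unit sphere $Q$ is maximized only at $\pm\mathrm{Id}/\sqrt d$.

**Step 2: The kernel.** Choose $\chi_1,\dots,\chi_{2d}\in C_c^\infty$ with disjoint supports and $\mathbb E\chi_i^2=2$. Define
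$$h_\omega(x)=\frac1\omega\sum_i\chi_i(x)\sin(\omega a_i^\top x)\,a_i,\qquad g=g_0+Rh_\omega ,$$
and take the scalar kernel $g(x)^\top g(y)$. The unit ball of $\mathcal H^d$ is $\{Bg:\|B\|_F\le1\}$, so
$$\lambda_1(\Sigma_0)=\max_{\|B\|_F=1}\|\mathcal A(Bg)\|^2,\qquad\lambda_1(\Sigma)=\max_{\|B\|_F=1}\|\Pi\mathcal A(Bg)\|^2 .$$
We have
$$\mathcal A(Bh_\omega)=\sum_i(a_i^\top Ba_i)\,\chi_i\cos(\omega a_i^\top x)+O(1/\omega).$$
As $\omega\to\infty$, this function tends weakly to zero and its squared norm tends to $Q(B)$. Since $\Pi-1$ has finite rank, the two quadratic forms converge to
$$R^2Q(B)+\|\mathcal A(Bg_0)\|^2\qquad\text{and}\qquad R^2Q(B)+\|\Pi\mathcal A(Bg_0)\|^2 .$$
By Step 1, as $R\to\infty$ their maxima are $2R^2+\|\mathcal Ag_0\|^2/d+o(1)$ and $2R^2+\|\Pi\mathcal Ag_0\|^2/d+o(1)$.

Fix $R$ large and then $\omega$ large, and add a sufficiently small multiple of a Gaussian kernel. This gives a separating scalar kernel with $\rho=\lambda_1(\Sigma_0)/\lambda_1(\Sigma)<1$.

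**Step 3: Tails.** For summable weights with largest element $\lambda_1>0$, we have $\log\mathbb P(\sum_j\lambda_jZ_j^2>c)\sim-c/(2\lambda_1)$ as $c\to\infty$. The lower bound comes from the first term and the upper bound from Chernoff's inequality. Applying this to $W_0$ and $W$ gives $\mathrm{size}_\alpha=\alpha^{\rho+o(1)}$. ∎

### C.2 Proof of Proposition 2

**Part (a).** Let $P=1-J(J^*\Omega J)^{-1}J^*\Omega$. Then $P^2=P$, and (5) gives $\Psi=P\xi$, so $\Sigma=P\Sigma_0P^*$. Direct multiplication gives
$$PP^*+\gamma\Sigma=P\Omega^{-1}P^*=\Omega^{-1}-J(J^*\Omega J)^{-1}J^*\preceq1+\gamma\Sigma_0 .$$
If $g=Pg$, then $\|g\|^2=\langle P^*g,g\rangle$, and so $\|P^*g\|\ge\|g\|$. For $\gamma>0$ it follows that $\langle g,\Sigma g\rangle\le\langle g,\Sigma_0g\rangle$ on the range of $P$. For $\gamma=0$ the two sides are equal there, because $P^*=P$.

Every eigenvector of $\Sigma$ with a positive eigenvalue lies in the range of $P$. The max–min principle now gives $\lambda_j(\Sigma)\le\lambda_j(\Sigma_0)$.

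**Part (b).** Each coordinate of (3) belongs to $\mathcal A\mathcal G$. If the estimator were efficient, the same would be true of each coordinate of $\ell$, and hence of $\mathcal A\mathbf u=\mathbf u^\top s$, where $\mathbf u$ is the first coordinate vector. Thus $\mathcal A(g-\mathbf u)=0$ for some $g\in\mathcal G$.

Choose $R$ such that $g_1(x)<1$ whenever $x_1>R$. Let $\chi$ be smooth, nondecreasing and nonconstant, with $\chi'$ compactly supported in $(R,\infty)$. Integration by parts gives
$$0=\mathbb E[\chi(x_1)\,\mathcal A(g-\mathbf u)]=\mathbb E[\chi'(x_1)(1-g_1)]>0,$$
a contradiction. Theorem 4 gives the last assertion. ∎

### C.3 Proof of Theorem 5

Write $\Gamma(f,g)=\nabla_xf^\top\nabla_xg$. We use the following lemma, proved in Appendix D.

**Lemma 2.** *Let $\mathcal V\subset C^\infty(\mathbb R^d)$ be a finite-dimensional space that contains the constants and satisfies $\Gamma(\mathcal V,\mathcal V)\subseteq\mathcal V$. Then every element of $\mathcal V$ is a polynomial of degree at most two.*

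**Step 1: The efficiency criterion.** By (1), efficiency at $\theta$ means
$$L_\theta\ell_\theta=-M_\theta F_\theta^{-1}\ell_\theta .\tag{7}$$
Under Assumption 2 this is equivalent to $L_\theta\mathcal T_\theta\subseteq\mathcal T_\theta$, which is a form of the criterion of Nagai and Yano (2026a). It is a closed condition on $\theta$, since it says that, for each $j$, the functions $1,\ell_{\theta,1},\dots,\ell_{\theta,k},L_\theta\ell_{\theta,j}$ are linearly dependent.

**Step 2: A subspace closed under $\Gamma$.** The following construction is an analogue of the relative nullity space of a submanifold (Chern and Kuiper, 1952).

Let $\mathcal T$ be the set of smooth functions $f(x,\theta)$ with $f(\cdot,\theta)\in\mathcal T_\theta$ for all $\theta$. Each has a unique representation $f=c(\theta)+a(\theta)^\top\ell_\theta$. The coefficients are smooth, since locally they can be recovered from the values at $k+1$ fixed points. Write $\partial_j=\partial/\partial\theta_j$, and put
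$$D_f=\sum_ja_j(\theta)\,\partial_j,\qquad\mathcal N=\{f\in\mathcal T:\partial_jf\in\mathcal T\text{ for all }j\}.$$
Step 1 gives $L\mathcal T\subseteq\mathcal T$. Differentiating the coefficients of $L$ gives, for $f\in\mathcal T$ and any smooth $g$,
$$\partial_jLg=L\partial_jg+\Gamma(\ell_j,g),\qquad\Gamma(f,g)=D_fLg-LD_fg .\tag{8}$$
Fix $f\in\mathcal N$. We deduce five inclusions in turn.

1. $D_f\mathcal T\subseteq\mathcal T$. For $g\in\mathcal T$, the symmetry $\partial_i\ell_j=\partial_j\ell_i$ gives $D_fg-D_gf\in\mathcal T$, and $D_gf\in\mathcal T$ because $f\in\mathcal N$.
2. $\Gamma(f,\mathcal T)\subseteq\mathcal T$, by item 1 and the second identity in (8).
3. $Lf\in\mathcal N$, since $\partial_jLf=L\partial_jf+\Gamma(\ell_j,f)\in\mathcal T$ by item 2.
4. $D_f\mathcal N\subseteq\mathcal N$. For $g\in\mathcal N$ we have $\partial_jD_fg=D_f\partial_jg+\sum_i(\partial_ja_i)\,\partial_ig$, which lies in $\mathcal T$ by item 1.
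5. $\Gamma(f,\mathcal N)\subseteq\mathcal N$, by items 3 and 4 and the second identity in (8).

Thus $\mathcal V_\theta=\{f(\cdot,\theta):f\in\mathcal N\}$ is a subspace of $\mathcal T_\theta$ that contains the constants and is closed under $\Gamma$ and $L_\theta$. By Lemma 2, its elements are polynomials of degree at most two.

A natural statistic $t$ does not depend on $\theta$, so $t\in\mathcal N$. This proves (b).

**Step 3: Location and scale parameters produce natural parameters.** Take $t(x)=x_i$ in the location case and $t(x)=|x|^2/2$ in the scale case. Definition 1 says that $L_\theta t=a^\top\ell_\theta$ for some $a$. By (7), the function $h=t+a^\top F_\theta M_\theta^{-1}\ell_\theta$ satisfies $L_\theta h=0$.

Let $\chi_R(x)=\chi(x/R)$, where $\chi\in C_c^\infty$ is nonnegative and equals one on the unit ball. Multiply $L_\theta h=0$ by $\chi_R\arctan h$ and integrate by parts under $p_\theta$. This gives
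$$\mathbb E_\theta\Big[\chi_R\frac{|\nabla h|^2}{1+h^2}\Big]\le\frac\pi2\,\mathbb E_\theta\big[|\nabla\chi_R|\,|\nabla h|\big]\le C\,\mathbb P_\theta(|X|\ge R)+\frac CR\to0 ,$$
where we used $|\nabla h|\le1+|x|+C|\nabla_\theta s_\theta|$. So $h$ is constant and $t\in\mathcal T_\theta$. This holds for every $\theta$, so $t\in\mathcal N$. Hence $L_\theta t\in\mathcal V_\theta$ has degree at most two.

**Step 4: Conclusion.** In the location case, every $\partial_{x_i}\log p_\theta$ has degree at most two, so $\log p_\theta$ has degree at most three. A nonzero cubic part is positive on an open cone, which contradicts the integrability of $p_\theta$.

In the scale case, $m(x)=x^\top\nabla\log p_\theta(x)$ has degree at most two and $m(0)=0$. Hence $\log p_\theta(x)-\log p_\theta(0)=\int_0^1m(\sigma x)\,d\sigma/\sigma$ has degree at most two.

In both cases $\log p_\theta$ is quadratic, so $p_\theta$ is Gaussian. ∎

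## Appendix D Proof of Lemma 2

**Step 1: Hessians are bounded.** Let $f\in\mathcal V$. The equation $\dot u=-\frac12\Gamma(u,u)$ with $u_0=f$ is an ordinary differential equation in $\mathcal V$. Let $u_\sigma$ be a solution on an open interval $O\ni0$.

Along any curve with $\dot y=\nabla u_\sigma(y)$, the vector $\nabla u_\sigma(y(\sigma))$ has derivative zero. These curves are therefore straight lines, defined on all of $O$, and
$$\nabla u_\sigma\big(x+\sigma\nabla f(x)\big)=\nabla f(x).\tag{9}$$
Differentiating in $x$ gives $\nabla^2u_\sigma\cdot(\mathrm{Id}+\sigma\nabla^2f)=\nabla^2f$. A vector annihilated by $\mathrm{Id}+\sigma\nabla^2f$ is then annihilated by $\nabla^2f$ as well, so it is zero. Hence
$$\mathrm{Id}+\sigma\nabla^2f(x)\ \text{ is invertible for all }\sigma\in O\text{ and all }x .\tag{10}$$
In particular, $\nabla^2f$ is bounded.

**Step 2: A distinguished element.** Suppose $\mathcal V$ contains a nonconstant function. We show that it contains either a nonconstant affine function or half the squared distance to a proper affine subspace.

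First, some nonconstant $f\in\mathcal V$ satisfies $\Gamma(f,f)=\lambda f+c$ for constants $\lambda$ and $c$. This is the idempotent-or-nilpotent theorem of Kaplan and Yorke (1979), and we recall a proof. If $f\mapsto\Gamma(f,f)$ has a nontrivial zero in $\mathcal V/\mathbb R$, take $\lambda=0$. Otherwise, normalizing it gives an even smooth map of the unit sphere of $\mathcal V/\mathbb R$ to itself. An even map has even degree, whereas a map without fixed points is homotopic to the antipodal map and has degree $\pm1$. So there is a fixed point. When $\mathcal V/\mathbb R$ is one-dimensional the claim is immediate.

If $\lambda=0$, then $u_\sigma=f-c\sigma/2$ is a solution on $O=\mathbb R$. By (10), $f$ is affine.

If $\lambda\ne0$, we shift and rescale $f$ so that $|\nabla f|^2=2f$. Then $u_\sigma=f/(1+\sigma)$ is a solution on $O=(-1,\infty)$. By (10), $f$ is convex, so $E=\{\nabla f=0\}$ is convex. Fix $x$, and put $w=\nabla f(x)$ and $a=x-w$. By (9) and continuity,
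$$\nabla f(a+\sigma w)=\sigma w\qquad(\sigma\ge0).$$
Thus $a\in E$ and $\nabla^2f(a)w=w$.

For any $a'\in E$, the gradient vanishes on the segment $[a,a']$, so $\nabla^2f(a)(a'-a)=0$. Symmetry of the Hessian gives $w\perp a'-a$. Therefore $a$ is the orthogonal projection of $x$ onto the affine hull of $E$, and $f(x)=|w|^2/2$ is half the squared distance to it.

**Step 3: Bounded elements are constant.** A bounded function with bounded Hessian has bounded gradient. So the bounded elements of $\mathcal V$ form a subspace that again satisfies the hypotheses of the lemma. Both types of function in Step 2 are unbounded, so this subspace contains only constants.

**Step 4: Induction on $d$.** The cases $d=0$ and $\mathcal V=\mathbb R$ are trivial. Otherwise Step 2 leaves two possibilities.

*Case 1: $\mathcal V$ contains a nonconstant affine function.* Choose orthogonal coordinates $x=(y,z)$ so that the affine functions in $\mathcal V$ are exactly the affine functions of $y$.

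Let $g\in\mathcal V$. Both $\partial_{y_i}g=\Gamma(y_i,g)$ and $\partial_{y_i}^2g$ lie in $\mathcal V$. The latter is bounded by Step 1, hence constant by Step 3. So $g=cy_i^2+y_ia(x')+b(x')$, where $x'$ denotes the other coordinates. Boundedness of the Hessian forces $a$ to be affine. Thus $\partial_{y_i}g$ is an affine element of $\mathcal V$, and so it depends on $y$ alone.

It follows that $g(y,z)-g(0,z)$ is a polynomial in $y$ of degree at most two. The restrictions $g(0,\cdot)$ form a space satisfying the hypotheses in lower dimension, because $\Gamma(g,\tilde g)(0,\cdot)$ differs from $\Gamma(g(0,\cdot),\tilde g(0,\cdot))$ by a constant. The induction hypothesis finishes this case.

*Case 2: $|y|^2/2\in\mathcal V$ in suitable Euclidean coordinates $x=(y,z)$, with $\dim y\ge1$.* The operator $\mathcal E=y^\top\nabla_y=\Gamma(|y|^2/2,\cdot)$ maps $\mathcal V$ to itself. Hence, for $g\in\mathcal V$ and $\sigma>0$, the function $g(\sigma y,z)=(e^{(\log\sigma)\mathcal E}g)(y,z)$ lies in $\mathcal V$.

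A finite-dimensional function space is closed under pointwise limits, and on it pointwise convergence is equivalent to norm convergence. So each Taylor coefficient $g_j$ of $g(\sigma y,z)$ at $\sigma=0$ lies in $\mathcal V$. It is a homogeneous polynomial of degree $j$ in $y$, with coefficients depending on $z$. Boundedness of the Hessians forces $g_j=0$ for $j\ge3$. It also forces the coefficients of $g_2$ to be constant and those of $g_1$ to be affine.

The remainder $r=g-g_0-g_1-g_2$ then satisfies, for every integer $m$ and as $\sigma\to0$,
$$\sigma^{\|\mathcal E\|}\|r\|\le\|e^{(\log\sigma)\mathcal E}r\|=O(\sigma^m).$$
So $r=0$. Finally, $g_0$ belongs to the subspace of elements of $\mathcal V$ that depend only on $z$. That subspace satisfies the hypotheses in lower dimension, so $g_0$ has degree at most two by induction. ∎
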